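# A Largest-Entry Test for High-Dimensional Sample Correlation Matrices with Arbitrary Marginal Distributions

Claude

*Autonomous unpublished manuscript*

The extreme-value calibration of the largest sample correlation requires strong moment conditions, and these become stronger as the dimension $p$ grows. We show that the requirement disappears once each sample correlation is divided by $\sqrt{(2+\hat\kappa)/3}$, where $\hat\kappa$ is the sample co-kurtosis of the pair. For i.i.d. observations with independent components, the resulting test has asymptotic level at most $\alpha$ at Jiang's critical value as $p\to\infty$. This holds uniformly over all sample sizes $n$ and all marginal distributions, which may differ from one another and need have no moments. We give a necessary and sufficient condition for the limit to be exactly the extreme distribution of type I; uniformly bounded kurtosis suffices when $\log p=o(n^{1/2})$. For normal populations with $\log p=o(n)$, the test attains the sharp detection threshold. No other weight than $1/3$ on $\hat\kappa$ gives a universally valid test. The main tool is an asymptotically Gaussian tail bound, with leading constant one, for normalized permutation sums of arbitrary doubly centered arrays.

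## 1. Introduction

Sample correlation matrices are a basic tool for detecting dependence among many variables. When only a few pairs are expected to be dependent, the natural test statistic is the largest off-diagonal entry $L_n$ in absolute value. Its critical value is determined by tail probabilities of order $p^{-2}$, and such probabilities are very sensitive to the marginal distributions. In a large data set the marginals usually differ, and some are skewed, heavy-tailed or almost always zero. One would like a calibration that is valid whatever they are.

Jiang [1] obtained the extreme-value limit of $L_n$ for i.i.d. entries with more than 30 moments and $p$ proportional to $n$. The moment condition was weakened by Zhou [2], Liu et al. [3] and Li et al. [4, 5]. By [5], for variables with finite variance the limit can hold only if all moments of order below six are finite. Cai and Jiang [6] allowed $\log p$ to grow like a power of $n$. Shao and Zhou [7] proved that exponential-type moments are then necessary, and that the centering depends on the skewness once $\log p$ reaches $n^{1/3}$. Ding [8] considered components with different distributions, in order to widen the applicability of the test. That paper assumes more than 30 moments and $p$ proportional to $n$, and it asks whether both restrictions can be relaxed. The necessary conditions above show that $L_n$ itself can meet this aim only in part.

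Several alternatives are known. Studentized covariances, as in Cai and Liu [9], also require moment conditions. Maxima of rank correlations [10, 11] are distribution-free for continuous marginals, but they measure different parameters, and with ties their null laws depend on the marginals. Resampling gives an exact test of complete independence, but a Bonferroni analysis of individual pairs again needs permutation tail probabilities of order $p^{-2}$. Concentration inequalities for permutation sums, such as those of Albert [12], do not have the sharp Gaussian form. Cramér-type theorems for these sums [13, 14] restrict both the array and the range of the deviation.

In this paper, we give a closed-form modification of $L_n$ for which Jiang's critical value is asymptotically valid for all marginal distributions and all relations between $p$ and $n$. We also determine when the calibration is exact, and we show that the detection threshold for normal populations is unchanged.

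The normalization has precedents for sums of a different kind. The weights $1/3$ and $2/3$ occur in Delyon's martingale inequality [15]; see also Bercu and Touati [16]. For independent sums with suitable moments, the cancellation of skewness at these weights can be read from the expansion of Gao et al. [17]. In those settings the normalizer contains population variances. Under the permutation distribution, the corresponding quantity is known from the data. Our key inequality is a permutation counterpart of the asymptotically Gaussian bound for Rademacher sums, which was conjectured by Efron and proved by Pinelis [18]. As in [18], we combine exponential tilting with the Berry–Esseen theorem. Here the summands are dependent, asymmetric and of arbitrary sizes, and the normalizer is random.

Section 2 states the results. Section 3 gives the lemmas, three propositions on permutation sums, and the proofs of the theorems.

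## 2. Main Results

Let $\mathbf x_1,\dots,\mathbf x_n$, $n\ge2$, be independent copies of a random vector $\mathbf x\in\mathbb R^p$, whose law may depend on $n$. Write $\mathbf x_k=(x_{ik},1\le i\le p)^T$, and put

$$\bar x_i=\frac1n\sum_{k=1}^n x_{ik},\qquad s_i^2=\frac1n\sum_{k=1}^n(x_{ik}-\bar x_i)^2,\qquad u_{ik}=\frac{x_{ik}-\bar x_i}{s_i}.$$

The sample correlation and sample co-kurtosis of rows $i$ and $j$ are

$$\hat\rho_{ij}=\frac1n\sum_{k=1}^n u_{ik}u_{jk},\qquad \hat\kappa_{ij}=\frac1n\sum_{k=1}^n u_{ik}^2u_{jk}^2 .$$

In place of $\sqrt nL_n=\max_{i<j}\sqrt n|\hat\rho_{ij}|$, we study

$$M_n=\max_{1\le i<j\le p}|Z_{ij}|,\qquad Z_{ij}=\frac{\sqrt n\,\hat\rho_{ij}}{\sqrt{(2+\hat\kappa_{ij})/3}}.\tag{1}$$

With $\psi(z)=\min(z^2,z^4)$, we also define

$$\Delta_{ij}=\frac1n\sum_{k,l=1}^n\psi\Big(\sqrt{\tfrac{\log p}{n}}\;u_{ik}u_{jl}\Big).$$

If $s_is_j=0$, we set $Z_{ij}=0$ and $\Delta_{ij}=\infty$. Let $\bar\Phi$ be the standard normal tail function, and let

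$$a_p=4\log p-\log\log p,\qquad G(y)=\exp\Big\{-\frac1{\sqrt{8\pi}}e^{-y/2}\Big\}.$$

This is the centering of [1]; the plus sign printed before $\log\log p$ in [8] should be a minus. The letters $C$ and $c$ denote positive constants that may change from line to line. In Theorems 1 and 6, and in all lemmas and propositions, they are absolute.

The following assumptions are used only where they are named.

- (i) $p=p_n\to\infty$ as $n\to\infty$.
- (ii) The components of $\mathbf x$ are independent.
- (iii) The components have finite positive variances. Their standardized versions $X_i$ satisfy $\ell(s):=\sup_{n,i}EX_i^2I(|X_i|>s)\to0$ as $s\to\infty$.

**Theorem 1.** *Let $n,p\ge2$, let $\mathbf x$ have any distribution, and let $\mathcal N$ be the set of pairs $i<j$ whose two components are independent. For all $t\ge1$,*

$$P\big(|Z_{ij}|\ge t\text{ for some }(i,j)\in\mathcal N\big)\le 2|\mathcal N|\,(1+Ct^{-1/4})\,\bar\Phi(t).\tag{2}$$

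*Moreover, for every $y\in\mathbb R$,*

$$\liminf_{p\to\infty}\ \inf\ P(M_n^2-a_p\le y)\ge G(y),\tag{3}$$

*where the infimum is over all $n\ge2$ and all laws on $\mathbb R^p$ satisfying (ii).*

Thus the test that rejects when $M_n^2-a_p>G^{-1}(1-\alpha)$ has asymptotic level at most $\alpha$. The next two theorems describe when nothing is lost in this bound.

**Theorem 2.** *Assume (i)–(iii) and $\log p=o(n)$. Then $M_n/\sqrt{\log p}\to2$ in probability.*

**Theorem 3.** *Assume (i) and (ii). Then*

$$P(M_n^2-a_p\le y)\to G(y)\quad\text{for all }y\in\mathbb R\tag{4}$$

*if and only if*

$$\frac1{p^2}\sum_{i<j}P(\Delta_{ij}>\varepsilon)\to0\quad\text{for every }\varepsilon>0.\tag{5}$$

*If (iii) also holds, either of the following conditions is sufficient:*

- *(a) $p\le n^K$ for some fixed $K$, and $\ell(s)=o(1/\log s)$;*
- *(b) $\sup_{n,i}E|X_i|^r<\infty$ and $\log p=o(n^{1-2/r})$ for some $r\in(2,4]$.*

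We turn to power.

**Theorem 4.** *Assume (i), and fix $\varepsilon\in(0,2)$ and $y\in\mathbb R$.*

*(a) For each $n$, let $X,Y$ be two standardized components of $\mathbf x$. Suppose that $X^2$, $Y^2$ and $X^2Y^2$ are uniformly integrable over $n$. Put $\rho=EXY$ and $\kappa=EX^2Y^2$. If*

$$|\rho|\ge(2+\varepsilon)\sqrt{\frac{2+\kappa}{3}\cdot\frac{\log p}{n}},$$

*then $P(M_n^2-a_p>y)\to1$.*

*(b) Suppose that $\mathbf x$ is normal and $\log p=o(n)$. If some population correlation has absolute value at least $(2+\varepsilon)\sqrt{(\log p)/n}$, then $P(M_n^2-a_p>y)\to1$. Conversely, every level-$\alpha$ test of $N(0,I_p)$ has power at most $\alpha+o(1)$ against some normal law with one correlation equal to $(2-\varepsilon)\sqrt{(\log p)/n}$.*

The weight in (1) cannot be changed.

**Theorem 5.** *Let $h:(0,\infty)\to(0,\infty)$ be continuous and differentiable at $1$, with $h(1)=1$ and $h'(1)\ne1/3$. Define $M_n^h$ as in (1), with $h(\hat\kappa_{ij})$ in place of $(2+\hat\kappa_{ij})/3$ and with $Z_{ij}=0$ if $\hat\kappa_{ij}=0$. There are $K,\varepsilon>0$ such that, for $p=n$ and i.i.d. Bernoulli entries with mean $\sqrt{K(\log n)/n}$,*

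$$P\big(M_n^h\ge(2+\varepsilon)\sqrt{\log p}\big)\to1 .$$

So for some null distributions, the size of Jiang's test ($h\equiv1$) tends to one. The same is true of the fully studentized test ($h(v)=v$).

Theorems 1–3 rest on the following inequality. Let $n\ge2$, and let $(\xi_{kl})$ be a real $n\times n$ array whose rows and columns all sum to zero, with $n^{-1}\sum_{k,l}\xi_{kl}^2=1$. For a uniform random permutation $\pi$ of $\{1,\dots,n\}$, put

$$S=\sum_k\xi_{k\pi(k)},\qquad V=\sum_k\xi_{k\pi(k)}^2,\qquad w=\sqrt{\frac{2+V}3},\qquad Z=\frac Sw,$$

and define $\Delta(\lambda)=n^{-1}\sum_{k,l}\psi(\lambda\xi_{kl})$ for $\lambda>0$.

**Theorem 6.** *For every such array and every $t\ge1$,*

$$P(Z\ge t)\le(1+Ct^{-1/4})\,e^{-c\Delta(t)}\,\bar\Phi(t).\tag{6}$$

*Along any sequence of arrays and levels $t\to\infty$, the following hold.*

- *(a) If $\Delta(t)\to0$, then $P(Z\ge t)/\bar\Phi(t)\to1$.*
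- *(b) If $\Delta(t)=o(t^2)$, then $t^{-2}\log P(Z\ge t)\to-1/2$.*

*Remark 1.* Choose $t$ by $p(p-1)\bar\Phi(t)=\alpha$, and declare a pair dependent when $|Z_{ij}|\ge t$. By (2), the probability that some independent pair is declared dependent is at most $\alpha+o(1)$ as $p\to\infty$. This holds uniformly over all joint laws and all $n$, and it needs no resampling.

*Remark 2.* For $p$ proportional to $n$, the extreme-value limit of $L_n$ needs almost six moments [5]. By Theorem 3(a), slightly more than two suffice for $M_n$, for every polynomial $p$. For $L_n$, the weak law throughout $\log p=o(n)$ is equivalent to sub-Gaussian tails [7]. For $M_n$ with a common marginal law, finite variance is enough. By (9) below, (5) forces $\log p=o(n^{1/2})$, so the range in Theorem 3(b) with $r=4$ is the largest possible.

*Remark 3.* The null hypothesis throughout is independence, which is stronger than zero correlation. When (5) fails, the test remains asymptotically valid but may be conservative. We have not optimized the exponent $1/4$ or computed $C$.

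## 3. Proof of Main Results

We begin with three known results.

**Lemma 1** (see Theorem 1 in [19]). *Let $(E_\alpha)$ be a finite family of events, and let $B_\alpha$ be a set of indices containing $\alpha$. Suppose that each $E_\alpha$ is independent of the family $(E_\beta)_{\beta\notin B_\alpha}$. Then*

$$\Big|P\Big(\bigcap_\alpha E_\alpha^c\Big)-e^{-\sum_\alpha P(E_\alpha)}\Big|\le\sum_\alpha\sum_{\beta\in B_\alpha}P(E_\alpha)P(E_\beta)+\sum_\alpha\sum_{\beta\in B_\alpha\setminus\{\alpha\}}P(E_\alpha\cap E_\beta).$$

**Lemma 2** (see Theorem 5.1 in [20]). *For a nonempty set $\mathcal A$ of permutations, let*

$$d_{\mathcal A}(\pi)=\sup_{\omega}\min_{\pi'\in\mathcal A}\sum_k\omega_kI(\pi(k)\ne\pi'(k)),$$

*where $\omega$ ranges over nonnegative vectors of Euclidean norm at most one. Then $E\exp\{d_{\mathcal A}(\pi)^2/16\}\le1/P(\mathcal A)$.*

**Lemma 3.** *Let $A$ and $q$ be $n\times n$ matrices with positive entries, with $q$ doubly stochastic. Then*

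$$\log E\prod_kA_{k\pi(k)}\ge\sum_{k,l}q_{kl}\log\frac{A_{kl}}{nq_{kl}}.$$

*Proof.* By Sinkhorn's theorem [21], $A_{kl}=\alpha_k\beta_lq'_{kl}$ with $\alpha_k,\beta_l>0$ and $q'$ doubly stochastic. By the van der Waerden inequality [22], the permanent of $q'$ is at least $n!/n^n$. Hence the left side is at least $\sum_k\log(\alpha_k\beta_k/n)$. The right side equals this sum minus $\sum q_{kl}\log(q_{kl}/q'_{kl})$, which is nonnegative. $\square$

The next lemma adds a remainder term to Delyon's inequality $e^{z-z^2/6}\le1+z+z^2/3$ [15]. Write $g(z)=z-z^2/6$.

**Lemma 4.** *There are a constant $C_1$ and a function $\varphi$ with $c\psi(z)\le\varphi(z)\le\min\{C\psi(z),z^2/4\}$ such that, for $z\in\mathbb R$ and $|\varepsilon|\le1/12$,*

$$e^{g(z)+\varepsilon z^2}\le1+z+\Big(\frac13+\varepsilon\Big)z^2-(1-C_1|\varepsilon|)\varphi(z)+7|\varepsilon||z|\sqrt{\varphi(z)}.\tag{7}$$

*Proof.* The derivative of $\log(1+z+z^2/3)-g(z)$ is $z^3/(9+9z+3z^2)$. Therefore $d(z)=1+z+z^2/3-e^{g(z)}$ is positive for $z\ne0$, and $d(z)\sim z^4/36$ at zero. Also $d(z)\sim z^2/3$ at infinity. So $\varphi(z)=\min\{d(z),z^2/4\}$ satisfies the stated bounds.

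By Taylor's formula,

$$e^{g(z)+\varepsilon z^2}\le e^{g(z)}+\varepsilon z^2+|\varepsilon|z^2|e^{g(z)}-1|+\varepsilon^2z^4e^{z-z^2/12}.$$

The last term is at most $C|\varepsilon|\varphi(z)$. The ratio of $z^2|e^{g(z)}-1|$ to $|z|\sqrt{\varphi(z)}$ tends to $6$ at zero, so it is at most $7$ in a neighborhood of zero. Outside that neighborhood, $z^2|e^{g(z)}-1|\le C\varphi(z)$. This gives (7). $\square$

The following lemma compares a permutation product with a product of independent factors. Its proof uses the random ordering of rows found in Radhakrishnan's proof of Brégman's theorem [23] and in Anari and Rezaei [24].

**Lemma 5.** *Let $A_{kl}>0$ and $R_k\ge\max\{1,n^{-1}\sum_lA_{kl}\}$. Then*

$$E\Big[\prod_kA_{k\pi(k)}\cdot\exp\Big\{-\frac{1+\log n}{n}\sum_k(A_{k\pi(k)}-1)_+\Big\}\Big]\le\prod_kR_k .$$

*Proof.* Fix an ordering of the rows. In this order, let each row $k$ choose an unused column $l$ with probability proportional to $A_{kl}$. The probability of obtaining a given permutation $\pi$ is $\prod_kA_{k\pi(k)}/N_k$. Here $N_k$ is the sum of $A_{k\pi(j)}$ over $j=k$ and the rows $j$ that follow $k$.

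Now fix $\pi$ and choose the ordering uniformly at random. The number $m$ of terms in $N_k$ is uniform on $\{1,\dots,n\}$. With $a=A_{k\pi(k)}$,

$$E(N_k\mid m)\le a+\frac{m-1}{n-1}(nR_k-a)=mR_k+\frac{n-m}{n-1}(a-R_k)\le mR_k\Big(1+\frac{(a-1)_+}m\Big).$$

Concavity of the logarithm gives

$$E\log N_k\le\frac{\log n!}{n}+\log R_k+\frac{1+\log n}{n}(a-1)_+ .$$

By Jensen's inequality, the probability of obtaining $\pi$, averaged over orderings, is at least

$$\frac1{n!}\prod_k\frac{A_{k\pi(k)}}{R_k}\cdot\exp\Big\{-\frac{1+\log n}{n}\sum_k(A_{k\pi(k)}-1)_+\Big\}.$$

These averaged probabilities sum to one over $\pi$, which proves the lemma. $\square$

We now work in the setting of Theorem 6. Put

$$T_\lambda=\lambda S-\frac{\lambda^2w^2}2=\sum_kg(\lambda\xi_{k\pi(k)})-\frac{\lambda^2}3,\qquad D(\lambda)=\frac1n\sum_{k,l}\varphi(\lambda\xi_{kl}),\qquad \eta=\frac{1+\log n}{\sqrt n}.$$

Note that $\eta\le2$. From the definitions, for $s\ge1$,

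$$c\Delta(\lambda)\le D(\lambda)\le C\Delta(\lambda),\qquad \Delta(\lambda)\le\Delta(s\lambda)\le s^4\Delta(\lambda).\tag{8}$$

We have $z^4/(1+z^2)\le\psi(z)\le z^2$, and $v\mapsto v^2/(1+v)$ is convex on $[0,\infty)$. Jensen's inequality therefore gives

$$\frac{\lambda^4}{n+\lambda^2}\le\Delta(\lambda)\le\lambda^2.\tag{9}$$

For a square matrix $y$, let $\|y\|$ be its Frobenius norm. Let $y^\circ$ be its orthogonal projection onto the matrices with zero row and column sums, obtained by subtracting the row and column means and adding the overall mean.

**Proposition 1.** *For $\lambda>0$ and $|\varepsilon|\le1/24$,*

$$\log Ee^{T_\lambda+\varepsilon\lambda^2(V-1)}\le-(1-C_1|\varepsilon|)D(\lambda)+7|\varepsilon|\lambda\sqrt{D(\lambda)}+C\eta(1+\lambda),\tag{10}$$

$$\log Ee^{T_\lambda}\ge-C\Delta(\lambda).\tag{11}$$

Fix $\varepsilon_0=\min\{1/24,1/(2C_1)\}$.

**Proposition 2.** *For $t\ge3$,*

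$$P(Z\ge t,\ |V-1|>\varepsilon_0)\le t^Ce^{-t^2/2-ct^2},\tag{12}$$

$$P(Z\ge t)\le t^Ce^{-t^2/2-c\Delta(t)}.\tag{13}$$

To remove the factor $t^C$, we need a local normal approximation after tilting. Write $T=T_t$ and $\Gamma=Ee^T$, and define the probability measure $Q$ by $dQ=\Gamma^{-1}e^T\,dP$. With $\chi(u)=e^{-u}I(u\ge0)$, every event $B$ and every real $s$ satisfy

$$P(\{T\ge s\}\cap B)=\Gamma e^{-s}E_Q[\chi(T-s)I_B].\tag{14}$$

**Proposition 3.** *Suppose that $t$ exceeds a sufficiently large absolute constant and $\Delta(t)\le t^{1/4}$. There are a $\sigma$-field $\mathcal G$ and an event $B\in\mathcal G$, with $P(B^c)\le e^{-2t^2}$, that have the following property. Let $\mu=E_Q(T\mid\mathcal G)$ and $\sigma^2=\operatorname{Var}_Q(T\mid\mathcal G)$. On $B$ we have $\sigma\ge(1-Ct^{-1/4})t$ and, for all real $s$,*

$$\Big|E_Q[\chi(T-s)\mid\mathcal G]-\frac1{\sigma\sqrt{2\pi}}\int_0^\infty e^{-u-(s+u-\mu)^2/(2\sigma^2)}\,du\Big|\le Ct^{-5/4}.\tag{15}$$

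*Proof of Proposition 1.* Write $z_{kl}=\lambda\xi_{kl}$ and $D=D(\lambda)$, and first let $|\varepsilon|\le1/12$. Apply Lemma 5 to $A_{kl}=\exp\{g(z_{kl})+\varepsilon z_{kl}^2\}$, taking $R_k$ to be the average over row $k$ of the right side of (7). We have $R_k\ge1$, because the row sums of $z$ vanish and $\varphi(z)\le z^2/4$. By the Cauchy–Schwarz inequality,

$$\sum_k\log R_k\le\sum_k(R_k-1)\le\Big(\frac13+\varepsilon\Big)\lambda^2-(1-C_1|\varepsilon|)D+7|\varepsilon|\lambda\sqrt D .$$

Since $A_{kl}\le\exp(z_{kl}-z_{kl}^2/12)$, we have $(A_{kl}-1)_+\le C_2|z_{kl}|$ for a constant $C_2$. Also $\sum_k|z_{k\pi(k)}|\le\lambda\sqrt{nV}$. Hence

$$\log Ee^{T_\lambda+\varepsilon\lambda^2(V-1)-C_2\eta\lambda\sqrt V}\le-(1-C_1|\varepsilon|)D+7|\varepsilon|\lambda\sqrt D.\tag{16}$$

Put $\lambda'=\lambda+24C_2$ and $\delta=C_2\eta/(2\lambda')$, so that $\delta\le1/24$. Then

$$C_2\eta\lambda\sqrt V\le\delta\lambda^2V+\tfrac12C_2\eta\lambda'\le\delta\lambda^2(V-1)+C_2\eta\lambda'.$$

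For $|\varepsilon|\le1/24$, apply (16) with $\varepsilon+\delta$ in place of $\varepsilon$. Its right side increases by at most $\delta(C_1D+7\lambda\sqrt D)\le C\eta\lambda'$. This proves (10).

For (11), let $b=(z_{kl}I(|z_{kl}|\le1/8))^\circ$. Then $|b_{kl}|\le1/2$. Since $z^\circ=z$, we also have $\|b-z\|^2\le64n\Delta(\lambda)$. Apply Lemma 3 with $A_{kl}=e^{g(z_{kl})}$ and $q_{kl}=(1+b_{kl})/n$. As the entries of $b-z$ sum to zero, we obtain

$$\log Ee^{T_\lambda}+\frac{\lambda^2}3\ge\frac1n\sum_{k,l}H(b_{kl},z_{kl}),$$

where $H(b,z)=(1+b)\{g(z)-\log(1+b)\}+b-z$ for scalars $b,z$. It suffices to show that

$$H(b,z)\ge z^2/3-C\psi(z)-C(b-z)^2\qquad\text{for }|b|\le1/2 .$$

For $|z|>1/8$, this follows from $|H(b,z)|\le Cz^2\le C\psi(z)$. For $|z|\le1/8$, it follows by expanding in $b$ about $z$, because

$$H(z,z)=z^2/3+O(z^4),\qquad \partial_bH(z,z)=O(z^2),\qquad \partial_b^2H=-\frac1{1+b}\ge-2 .\qquad\square$$

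*Proof of Proposition 2.* Since $S^2\le nV$, we have $Z^2<3n$. We may therefore assume $n\ge t^2/3$, which gives $\eta t\le C\log t$. Since $Ew^2=1$, we have $P(w>e^{t^2/2})\le e^{-t^2}$.

Let $w_j=(1+1/t)^j$ for $j\in\mathbb Z$. At most $Ct^3$ of the intervals $[w_j,w_{j+1})$ meet $[\sqrt{2/3},e^{t^2/2}]$. Fix one of them and put $\lambda=t/w_j$, so that $\lambda\le2t$. On the event $\{Z\ge t,\ w_j\le w<w_{j+1}\}$ we have $t\le\lambda w<t+1$, and hence

$$T_\lambda\ge t\lambda w-\lambda^2w^2/2\ge(t^2-1)/2.\tag{17}$$

If also $|V-1|>\varepsilon_0$, then

$$\lambda^2|V-1|=3(\lambda w)^2\frac{|V-1|}{V+2}\ge\frac34\varepsilon_0t^2 .$$

For $|\varepsilon|\le\varepsilon_0$, the right side of (10) is at most

$$-\tfrac12D(\lambda)+14|\varepsilon|t\sqrt{D(\lambda)}+C\log t\le98\varepsilon^2t^2+C\log t .$$

Apply Markov's inequality with $\varepsilon=\pm\varepsilon_0/200$, according to the sign of $V-1$. Summing over the intervals gives (12).

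If $|V-1|\le\varepsilon_0$, then $w\le2$, so $\lambda\ge t/2$ and $D(\lambda)\ge c\Delta(t)$. By (17) and (10) with $\varepsilon=0$,

$$P(Z\ge t,\ |V-1|\le\varepsilon_0)\le t^Ce^{-t^2/2-c\Delta(t)}.$$

Together with (12) and $\Delta(t)\le t^2$, this proves (13). $\square$

*Proof of Proposition 3.* We divide the rows into blocks and condition on the set of columns assigned to each block. This makes the blocks independent, and we show that it retains almost all of the variance.

Put $\Delta=\Delta(t)$, $m=\lfloor t^{1/4}\rfloor$ and $\tau=m^{-2}$. By (9), $n\ge t^3$. Let $z_{kl}=t\xi_{kl}$ and $y_{kl}=g(z_{kl})I(|z_{kl}|\le\tau)$. Then $|y_{kl}|\le2\tau$ and $\|y-z\|^2\le n\Delta/\tau^2$. Consequently,

$$\|y^\circ\|\ge\|z\|-\|y-z\|\ge\sqrt n\,(t-\sqrt\Delta/\tau)\ge\sqrt n\,t(1-1/m).$$

For sets $I,J$ of size $m$, let $v(I,J)$ be the variance of $\sum_{k\in I}y_{k\beta(k)}$, where $\beta:I\to J$ is a uniform random bijection. Hoeffding's variance formula [25] reads

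$$v(I,J)=\frac{\|(y_{I\times J})^\circ\|^2}{m-1}=\frac1{4m^2(m-1)}\sum_{k,k'\in I}\ \sum_{l,l'\in J}(y_{kl}-y_{k'l}-y_{kl'}+y_{k'l'})^2 .$$

The first expression gives $v(I,J)\le8m\tau^2$. For independent uniform $I$ and $J$, the second gives

$$Ev(I,J)=\frac{(m-1)\|y^\circ\|^2}{(n-1)^2}.$$

Call $(I,J)$ *good* if $|z_{kl}|\le\tau$ throughout $I\times J$. Let $f(I,J)=v(I,J)$ for good pairs, and let $f(I,J)=0$ otherwise. At most $n\Delta/\tau^4$ entries of $z$ exceed $\tau$ in absolute value. So a uniform pair fails to be good with probability at most $m^2\Delta/(n\tau^4)$. With $N=\lfloor n/m\rfloor$, we obtain

$$N\,Ef(I,J)\ge(1-1/m)^4t^2-8m^6\Delta\ge(1-12/m)t^2 .$$

By averaging, there are deterministic disjoint sets $I_1,\dots,I_N$ of size $m$ such that

$$F(\pi)=\sum_{\nu=1}^Nf(I_\nu,\pi(I_\nu))\quad\text{satisfies}\quad EF\ge(1-12/m)t^2 .$$

Let $a=(1-28/m)t^2$ and $B=\{F>a\}$, and suppose that $\mathcal A=B^c$ is nonempty. Given $\pi$, put $\omega_k=f(I_\nu,\pi(I_\nu))$ for $k\in I_\nu$, and put $\omega_k=0$ outside the blocks. Then $\sum_k\omega_k^2\le8m^2\tau^2F(\pi)=8F(\pi)/m^2$. For every permutation $\pi'$,

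$$F(\pi)-F(\pi')\le\sum_k\omega_kI(\pi(k)\ne\pi'(k)).$$

Therefore $F\le a+d_{\mathcal A}\sqrt{8F}/m$. Lemma 2 and Jensen's inequality give $Ed_{\mathcal A}^2\le16\log(1/P(\mathcal A))$. Taking expectations and using the Cauchy–Schwarz inequality, we find

$$\log\frac1{P(B^c)}\ge\frac{m^2(EF-a)^2}{128\,EF}\ge2t^2 .$$

The last step uses that $(u-a)^2/u$ is increasing for $u>a$.

Call the block $I_\nu$ good if $(I_\nu,\pi(I_\nu))$ is good. Let $\mathcal G$ be generated by all the sets $\pi(I_\nu)$ and by the values of $\pi$ outside the good blocks. Then $B\in\mathcal G$. Under $P(\cdot\mid\mathcal G)$, the restrictions of $\pi$ to the good blocks are independent uniform bijections. The variable $T$ is a $\mathcal G$-measurable term plus the sum, over good blocks, of

$$Y_\nu=\sum_{k\in I_\nu}y_{k\pi(k)},\qquad |Y_\nu|\le2/m .$$

Under $Q(\cdot\mid\mathcal G)$ the blocks remain independent, and each has density at least $e^{-4/m}$ with respect to its uniform law. A variance is the minimum of the mean squared deviations from constants, so $\sigma^2\ge e^{-4/m}F$. This gives the bound for $\sigma$ on $B$.

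By the Berry–Esseen theorem, on $B$ the conditional $Q$-law of $T$ is within Kolmogorov distance $C/(m\sigma)\le Ct^{-5/4}$ of $N(\mu,\sigma^2)$. Since $\chi$ has total variation $2$, (15) follows. $\square$

*Proof of Theorem 6.* We first prove (6). Write $\Delta=\Delta(t)$ and $D=D(t)$. Since $\Delta\le t^2$, bounded values of $t$ are covered by enlarging $C$. If $t$ is large and $\Delta>t^{1/4}$, then (13) implies (6) with a smaller $c$.

Assume therefore that $t$ is large and $\Delta\le t^{1/4}$. Then $n\ge t^3$, so $\eta(1+t)\le Ct^{-1/4}$. Put $U=t^2(V-1)$. Because $w\ge\sqrt{2/3}$, on $\{Z\ge t\}$ we have

$$T\ge\frac{t^2}2-\frac{t^2(w-1)^2}2=\frac{t^2}2-\frac{U^2}{18t^2(w+1)^2}\ge\frac{t^2}2-\frac{U^2}{59t^2}.\tag{18}$$

Let $u_0=7.2\,t\sqrt D+\sqrt t$. On $\{Z\ge t,\ u_0<|U|\le\varepsilon_0t^2\}$, inequality (18) yields

$$T+\varepsilon_0|U|\ge\frac{t^2}2+\frac{58}{59}\varepsilon_0u_0\ge\frac{t^2}2+7\varepsilon_0t\sqrt D+c\sqrt t .$$

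By (10) with $\varepsilon=\pm\varepsilon_0$, this event has probability at most $Ce^{-t^2/2-c\sqrt t}$. The case $|U|>\varepsilon_0t^2$ is covered by (12). On $\{Z\ge t,\ |U|\le u_0\}$, inequality (18) and $7.2^2/59<0.9$ give

$$T\ge s:=t^2/2-0.9D-C/t .$$

By (14) and Proposition 3,

$$P(T\ge s)\le e^{-2t^2}+(1+Ct^{-1/4})\frac{\Gamma e^{-s}}{t\sqrt{2\pi}} .$$

Also $\Gamma\le\exp(-D+Ct^{-1/4})$ by (10). Combining these estimates,

$$P(Z\ge t)\le(1+Ct^{-1/4})\,e^{-D/10}\,\frac{e^{-t^2/2}}{t\sqrt{2\pi}}+Ce^{-t^2/2-c\sqrt t}.$$

Since $\Delta\le t^{1/4}$, the last term is at most $Ct^{-1/4}e^{-\Delta}\bar\Phi(t)$. Now (6) follows from (8) and the bound $\bar\Phi(t)\ge(1-t^{-2})e^{-t^2/2}/(t\sqrt{2\pi})$.

It remains to prove the lower bounds in (a) and (b). Observe that

$$T=twZ-(tw)^2/2\le(Z_+)^2/2.\tag{19}$$

For $\lambda=t+r$ with $|r|\le t/5$, we have the identity

$$\frac\lambda tT=T_\lambda+\frac{\lambda r}2+\frac r{6\lambda}\,\lambda^2(V-1),$$

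and $|r|/(6\lambda)\le1/24$. Put $W=(T-t^2/2)/t$. By (8), (10) and (11),

$$\log E_Qe^{rW}\le\frac{r^2}2+C\big(\Delta+|r|\sqrt\Delta+\eta t\big)\qquad\text{for }|r|\le t/5.\tag{20}$$

Suppose that $\Delta\to0$. Then Proposition 3 applies, $\eta t\to0$, and $\Gamma\to1$. For fixed $r>0$, (20) gives $\limsup E_Q\cosh(rW)\le e^{r^2/2}$. Using $\cosh u\ge1+u^2/2$ and letting $r\downarrow0$, we get $\limsup E_QW^2\le1$. It follows that

$$Q(B^c)\le Q(W>t/2)+\Gamma^{-1}e^{t^2}P(B^c)\to0 .$$

On the other hand,

$$E_QW^2=E_Q\Big[\frac{\sigma^2}{t^2}+\frac{(\mu-t^2/2)^2}{t^2}\Big],$$

and $\sigma/t\ge1-o(1)$ on $B$. Hence $\sigma/t\to1$ and $(\mu-t^2/2)/t\to0$ in $Q$-probability. By (15),

$$\liminf\ t\,E_Q\chi(T-t^2/2)\ge1/\sqrt{2\pi}.$$

Then (19) and (14) give $P(Z\ge t)\ge P(T\ge t^2/2)\ge(1-o(1))\bar\Phi(t)$. This proves (a).

Suppose instead that $\Delta=o(t^2)$, and fix $\delta\in(0,1/5)$. Taking $r=\pm\delta t$ in (20) shows that $Q(|W|>\delta t)\to0$. By (19) and (11),

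$$P\big(Z\ge t\sqrt{1-2\delta}\big)\ge\Gamma e^{-(1/2+\delta)t^2}Q(|W|\le\delta t)\ge e^{-(1/2+\delta+o(1))t^2}.$$

By (8), we may replace $t$ with $t/\sqrt{1-2\delta}$. Letting $\delta\downarrow0$ proves (b). $\square$

*Proof of Theorem 1.* Suppose that components $i$ and $j$ are independent. Applying an independent uniform permutation to row $j$ does not change the joint law of the two rows. Given the original rows, if $s_is_j>0$, the new value of $Z_{ij}$ is the variable $Z$ of Theorem 6 for the array

$$\xi_{kl}=u_{ik}u_{jl}/\sqrt n .$$

If $s_is_j=0$, the new value is zero. Applying (6) to $\xi$ and $-\xi$ and summing over $\mathcal N$ proves (2). Note that for this array $\Delta(\sqrt{\log p})=\Delta_{ij}$.

Under (ii), we may permute all rows by independent uniform permutations $\pi_1,\dots,\pi_p$ without changing the law of the data. Condition on the original data. Let $E_{ij}$ be the event that the new $|Z_{ij}|$ is at least $t$, and let $q_{ij}(t)$ be its conditional probability.

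The event $E_{ij}$ depends only on $\pi_j\pi_i^{-1}$. It is independent of the family of events indexed by pairs disjoint from $\{i,j\}$. Two events sharing one index are also independent: given the shared permutation, they are independent and their probabilities do not depend on it.

Take $t=\sqrt{a_p+y}$. Then

$$p(p-1)\bar\Phi(t)\to\Lambda:=e^{-y/2}/\sqrt{8\pi},$$

and (6) gives $q_{ij}(t)\le2(1+o(1))\bar\Phi(t)=O(p^{-2})$, uniformly in $n$ and the data. Apply Lemma 1, taking as neighbors of a pair all pairs that intersect it. Both error sums are $O(p^3\cdot p^{-4})$. Therefore

$$P(M_n<t)=E\exp\Big\{-\sum_{i<j}q_{ij}(t)\Big\}+O(1/p),\tag{21}$$

uniformly in $n$ and the law. Since $\sum_{i<j}q_{ij}(t)\le\Lambda+o(1)$, (3) follows. $\square$

*Proof of Theorems 2 and 3.* Keep $t=\sqrt{a_p+y}$, so that $t/\sqrt{\log p}\to2$. Put $r_{ij}=q_{ij}(t)/(2\bar\Phi(t))$, and let $\bar r$ be the average of $r_{ij}$ over all pairs. By (6) and (8),

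$$0\le r_{ij}\le(1+o(1))e^{-c\Delta_{ij}}.\tag{22}$$

Theorem 6(a) holds along every sequence of arrays. Hence, for each $\delta>0$, there is $\varepsilon>0$ such that $\Delta_{ij}\le\varepsilon$ implies $r_{ij}\ge1-\delta$ for all large $p$. Together with (22), this shows that (5) is equivalent to $E\bar r\to1$.

By (21), $P(M_n<t)=Ee^{-\Lambda\bar r}+o(1)$. Since $0\le\bar r\le1+o(1)$, this tends to $e^{-\Lambda}=G(y)$ if and only if $E\bar r\to1$. As $G$ is continuous, (4) and (5) are equivalent.

Now assume (iii) and $\log p=o(n)$. We may suppose that the components are standardized. By the weak law for uniformly integrable variables, the events $\Omega_i=\{|\bar x_i|\le1/2,\ s_i\ge1/2\}$ satisfy $\min_iP(\Omega_i)\to1$. On $\Omega_i$ we have $|u_{ik}|\le2|x_{ik}|+1$. Put $\theta=\sqrt{(\log p)/n}$.

Under condition (b), the inequality $\psi(z)\le|z|^r$ gives

$$E[\Delta_{ij};\Omega_i\cap\Omega_j]=O(n\theta^r)=o(1)$$

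uniformly in the pair. So (5) holds.

In general, split the sum defining $\Delta_{ij}$ according to whether both $|u_{ik}|$ and $|u_{jl}|$ are at most $s$. This gives

$$\frac{\Delta_{ij}}{\log p}\le\theta^2s^4+\frac1n\sum_ku_{ik}^2I(|u_{ik}|>s)+\frac1n\sum_lu_{jl}^2I(|u_{jl}|>s).$$

Taking $s=\theta^{-1/4}$, which exceeds $3$ for large $n$, we obtain

$$E[\Delta_{ij};\Omega_i\cap\Omega_j]\le\big\{\theta+18\,\ell(\theta^{-1/4}/3)\big\}\log p.\tag{23}$$

Under condition (a), the right side tends to zero. This completes the proof of Theorem 3.

Under the assumptions of Theorem 2, the right side of (23) is $o(\log p)$. So there is a sequence $\delta_n\to0$ such that, with probability tending to one, at least half of the pairs satisfy $\Delta_{ij}\le\delta_n\log p$. Fix $\varepsilon\in(0,2)$ and put $t=(2-\varepsilon)\sqrt{\log p}$. For these pairs, Theorem 6(b) gives

$$q_{ij}(t)\ge p^{-(2-\varepsilon)^2/2-o(1)}$$

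uniformly. Thus $\sum_{i<j}q_{ij}(t)\to\infty$ in probability. By pairwise independence and Chebyshev's inequality, the conditional probability that no $E_{ij}$ occurs is at most $1/\sum_{i<j}q_{ij}(t)$. Hence $P(M_n<t)\to0$. The matching upper bound follows from (2). $\square$

*Proof of Theorem 4.* For (a), let $i,j$ be the indices of $X,Y$; we may suppose that these rows are standardized. Uniform integrability gives $s_i,s_j\to1$ in probability and $n^{-1}\sum_kx_{ik}^2x_{jk}^2=\kappa+o_P(1)$. Since $\bar x_i,\bar x_j=O_P(n^{-1/2})$, Minkowski's inequality yields $\hat\kappa_{ij}=\kappa+o_P(1)$. Also $\operatorname{Var}(XY)\le\kappa$, and $\kappa$ is bounded. Therefore

$$Z_{ij}=(1+o_P(1))\,\frac{\sqrt n\,\rho+O_P(1)}{\sqrt{(2+\kappa)/3}},$$

which proves (a).

For normal pairs, $\kappa=1+2\rho^2$, and $\rho^2/(1+2\rho^2/3)$ increases with $|\rho|$. Since $\log p=o(n)$, the first assertion of (b) follows from (a) with $\varepsilon/2$.

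For the converse, we use the standard truncated second moment argument. Let $P_0$ be the law of the sample under $N(0,I_p)$. Let $P_{ij}$ be its law when the single correlation between $i$ and $j$ is changed to $\rho=(2-\varepsilon)\sqrt{(\log p)/n}$. Put

$$R_{ij}=\frac{dP_{ij}}{dP_0},\qquad R'_{ij}=R_{ij}I(R_{ij}\le p^{2-\varepsilon}).$$

Under $P_{ij}$, the variable $\log R_{ij}$ has variance $n\rho^2$ and mean

$$-\tfrac n2\log(1-\rho^2)\sim\tfrac12(2-\varepsilon)^2\log p .$$

As $(2-\varepsilon)^2/2<2-\varepsilon$, we get $E_0R'_{ij}\to1$. For distinct pairs, integrating out an unshared row gives $E_0R_{ij}R_{kl}=1$. Moreover, $E_0(R'_{ij})^2\le p^{2-\varepsilon}$.

So the average of the $R'_{ij}$ has mean $1-o(1)$ and second moment at most $1+o(1)$. It follows that the average of the $R_{ij}$ tends to one in $L^1(P_0)$. The average power of any test over the $P_{ij}$ therefore exceeds its size by at most $o(1)$. $\square$

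*Proof of Theorem 5.* Let $J(v)=v\log v-v+1$. As $v\to1$,

$$\frac{(v-1)^2}{h(v)}-2J(v)=\Big(\frac13-h'(1)\Big)(v-1)^3+o(|v-1|^3).$$

Choose $v>0$, $v\ne1$, for which the left side is positive. Then choose $K$ such that

$$KJ(v)<2,\qquad K(v-1)^2/h(v)>4.\tag{24}$$

Put $\mu=K\log n$ and $k=\lfloor v\mu\rfloor$.

By Chernoff's bound, with probability tending to one all row sums satisfy $N_i=(1+o(1))\sqrt{n\mu}$, uniformly in $i$. Condition on such row sums. The supports of the rows are then independent uniform sets, and their intersection sizes $H_{ij}$ are pairwise independent. In falling factorial notation, Stirling's formula gives

$$P(H_{ij}=k)=\frac{(N_i)_k(N_j)_k(n-N_i)_{N_j-k}}{k!\,(n)_{N_j}}=\frac{\mu^k}{k!}e^{-\mu+o(\mu)}=n^{-KJ(v)+o(1)}.$$

By (24), the expected number of pairs with $H_{ij}=k$ tends to infinity. By Chebyshev's inequality, such a pair exists with probability tending to one. For this pair, direct substitution gives

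$$\sqrt n\,\hat\rho_{ij}=(v-1+o(1))\sqrt\mu,\qquad \hat\kappa_{ij}=v+o(1).$$

Hence $(M_n^h)^2\ge\{K(v-1)^2/h(v)+o(1)\}\log p$, and the second inequality in (24) completes the proof. $\square$
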